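# A sharp threshold for the cost of solving nonlinear inverse problems in Hilbert scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin (2000) obtained order optimal error estimates for Newton-type methods in Hilbert scales when $F'(x)=R_xF'(x^\dagger)$ with $\|I-R_x\|\le\eta$, provided that $\eta$ is small and the factor $\tau$ in the discrepancy principle is large. We determine how far these restrictions can be relaxed by any method based on evaluations of $F$ and $F'$. Let $0<\eta<1$ and $\tau>1$, let the eigenvalues of the generator of the scale grow like a power, and let the solution range over a ball of positive smoothness. Then the worst-case number of evaluations needed by deterministic algorithms to meet the discrepancy principle is logarithmic, polynomial or exponential in a power of the inverse noise level, according as $\tau(1-2\eta^2)$ is greater than, equal to or less than one. In the first case a relaxed frozen Newton-type method is order optimal. For exact data the transition occurs at $\eta=1/\sqrt2$, although uniqueness and conditional stability persist for all $\eta<1$.

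## 1. Introduction

This paper is concerned with ill-posed equations

$$F(x)=y, \tag{1.1}$$

where $F:D(F)\subset X\to Y$ is a Fréchet differentiable operator between real Hilbert spaces. A solution $x^\dagger$ is to be recovered from data $y_\delta$ with $\|y_\delta-y\|\le\delta$. Iterative methods for this task are usually stopped by the discrepancy principle, that is, at the first iterate with $\|F(x)-y_\delta\|\le\tau\delta$. We restrict the nonlinearity by

$$F'(x)=R_xF'(x^\dagger),\qquad \|I-R_x\|\le\eta<1,\qquad x\in B_\rho(x^\dagger)\subset D(F), \tag{1.2}$$

with bounded linear operators $R_x:Y\to Y$. This is a uniform version of a condition of Hanke, Neubauer and Scherzer [4].

Under (1.2), Jin [6] proved order optimal estimates for a family of Newton-type methods in Hilbert scales, which includes the iteratively regularized Gauss–Newton method [1]. His theorem requires $\eta$ to be small and $\tau$ to exceed a bound depending on the method. He suggests that the latter restriction is technical [6, remark 2.5]. Since (1.2) yields the same order of conditional stability for every $\eta<1$, one may ask whether either restriction is needed.

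Later results do not decide this. Jin and Tautenhahn [8, 9] admit every $\tau>1$, at the price of a sufficiently small nonlinearity. The results in [4, 10] use the tangential cone condition, for which (1.2) supplies the constant $2\eta/(1-\eta)$. This is less than one only if $\eta<1/3$. Scherzer [15] and Kindermann [11] proved convergence results for the gradient method under weaker conditions of angle type. All these conditions are sufficient conditions for particular methods.

We show that the curve

$$\tau(1-2\eta^2)=1$$

is the exact limit for all methods, in Hilbert scales with eigenvalues of power growth. Above it, a relaxed and frozen version of Jin's iteration attains his error estimate in $O(\log(1/\delta))$ steps. On it, the worst-case cost for deterministic algorithms is polynomial. Below it, even randomized algorithms need exponentially many evaluations, and the exponent has the same order as for exhaustive search. The lower bounds on and below the curve, together with the algorithm on it, are our main contribution.

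The iteration combines the estimates of [6] with freezing of the derivative (see [7]) and Zarantonello's relaxation [19]. Resisting oracles and hidden directions are standard tools in complexity theory [14]. The cost of finding fixed points is known to depend strongly on whether the Lipschitz constant exceeds one [5, 16]. More recently, Su, Zhang and Zhao [17] hid a direction behind a reference quadratic to obtain an exponential bound for finding stationary points, and Yudin and Gasnikov [18] gave lower bounds for Gauss–Newton methods with Lipschitz Jacobians. These works concern other problem classes. To our knowledge, no threshold under (1.2) has been determined before.

We state the results in section 2.2 and prove the upper bounds in section 2.3. The examples in section 3 give the lower bounds.

## 2. Newton-type methods and their cost in Hilbert scales

### 2.1. Hilbert scales

Let $L\ge I$ be a densely defined selfadjoint operator in $X$, and let $(X_r)$ be the Hilbert scale with norms $\|x\|_r=\|L^{r/2}x\|$. For $a>0$, $\mu\ge0$ and $-a\le r\le\mu$ we have

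$$\|x\|_r\le\|x\|_{-a}^{\frac{\mu-r}{a+\mu}}\|x\|_\mu^{\frac{a+r}{a+\mu}}. \tag{2.1}$$

We use Natterer's inequality in the following form (see [13] and [3, chapter 8]). Suppose that $W:X\to Y$ is linear with $\|Wh\|\asymp\|h\|_{-a}$. Let $s\ge0$, $B=WL^{-s/2}$ and $\theta(r)=(a+r)/(2(a+s))$. Then $R(B^*)=X_{a+s}$, and

$$\|h\|_r\asymp\|(B^*B)^{1/2-\theta(r)}L^{s/2}h\|,\qquad h\in X_{a+2s},\quad -a\le r\le a+2s. \tag{2.2}$$

When counting evaluations we also assume that $Y$ is infinite-dimensional and that $X$ has an orthonormal basis $(\phi_j)$ with

$$L\phi_j=\ell_j^2\phi_j,\qquad 1\le\ell_1\le\ell_2\le\cdots,\qquad \ell_j\asymp j^{1/d} \tag{2.3}$$

for some $d>0$. This is the behaviour of Sobolev scales on bounded $d$-dimensional domains. Under (2.3), the unit ball of $X_\mu$ contains, for $0<t<1$, a $t$-net in the norm $\|\cdot\|_{-a}$ with at most $\exp(Ct^{-d/(a+\mu)})$ elements [2].

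Throughout, $c$, $C$ and the constants in $\asymp$ are positive and depend only on the fixed parameters. In particular, they do not depend on the individual operator or on the noise level.

### 2.2. The methods and the main results

Put $A=F'(x^\dagger)$. In addition to (1.2) with $0<\eta<1$, we assume as in [6] that

$$m\|h\|_{-a}\le\|Ah\|\le M\|h\|_{-a},\qquad h\in X, \tag{2.4}$$

where $a>0$ and $M\ge m>0$. Condition (1.2) is equivalent to

$$\|(F'(x)-A)h\|\le\eta\|Ah\|,\qquad h\in X,\quad x\in B_\rho(x^\dagger). \tag{2.5}$$

Indeed, (2.5) defines $R_x-I$ on $\overline{R(A)}$, and we extend it by zero on the complement. The mean value inequality gives $\|F(x)-y-A(x-x^\dagger)\|\le\eta\|A(x-x^\dagger)\|$, whence

$$(1-\eta)m\|x-x^\dagger\|_{-a}\le\|F(x)-y\|\le(1+\eta)M\|x-x^\dagger\|_{-a}. \tag{2.6}$$

To treat noisy and exact data together, we fix $\sigma\in[0,1)$ and write $\Phi(x)=F(x)-y_\delta$. The task is as follows:

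$$\text{given }\varepsilon>0\text{ and data with }\|y_\delta-y\|\le\sigma\varepsilon,\text{ find }x\text{ with }\|\Phi(x)\|\le\varepsilon. \tag{2.7}$$

For $\sigma>0$ this is the discrepancy principle with $\tau=1/\sigma$ and $\varepsilon=\tau\delta$. For $\sigma=0$ the data are exact. We set

$$\kappa=1-2\eta^2,\qquad b=\sqrt{1-\eta^2},\qquad \beta=2\eta b=\sqrt{1-\kappa^2}.$$

The methods of [6] are

$$x_{n+1}=x_0-L^{-s/2}g_{\alpha_n}(B_n^*B_n)B_n^*\big(\Phi(x_n)-F'(x_n)(x_n-x_0)\big), \tag{2.8}$$

where $B_n=F'(x_n)L^{-s/2}$ and $s\ge0$. We freeze the derivative at $W=F'(x_0)$, put $B=WL^{-s/2}$ and relax the residual by a factor $\omega>0$:

$$x_{n+1}=x_0-L^{-s/2}g_{\alpha_n}(B^*B)B^*\big(\omega\Phi(x_n)-W(x_n-x_0)\big). \tag{2.9}$$

We require $\alpha_n>0$, $\alpha_n\to0$ and $1\le\alpha_n/\alpha_{n+1}\le p$. The filters are continuous and, with $r_\alpha(\lambda)=1-\lambda g_\alpha(\lambda)$, satisfy

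$$0\le g_\alpha(\lambda)\le C/\alpha,\qquad 0\le r_\alpha(\lambda)\le1,\qquad \lambda r_\alpha(\lambda)\le C\alpha \tag{2.10}$$

on $[0,\|B\|^2]$. Examples are the Tikhonov filter $1/(\alpha+\lambda)$ and, if $\|B\|\le1$, the Landweber filter with $[1/\alpha]$ steps.

**Theorem 2.1.** *Let (1.2), (2.4) and (2.10) hold, and let $\sigma<\kappa$. There are $\omega,q\in(0,1)$, depending only on $\eta$ and $\sigma$, with the following property. Suppose that $pq<1$, that $x_0-x^\dagger\in X_\mu$ with $0\le\mu\le a+2s$, and that $\|x_0-x^\dagger\|\le c\rho$ with a sufficiently small $c$. Then (2.9) reaches a first index $n_*$ with $\|\Phi(x_{n_*})\|\le\varepsilon$, and*

$$\|x_{n_*}-x^\dagger\|_r\le C\|x_0-x^\dagger\|_\mu^{\frac{a+r}{a+\mu}}\varepsilon^{\frac{\mu-r}{a+\mu}},\qquad -a\le r\le\mu. \tag{2.11}$$

*If $\alpha_n=p^{-n}$ with $p>1$, then $n_*=O(\log(1/\varepsilon))$.*

We now compare this with arbitrary methods. Assume (2.3), and fix $\mu>0$, $m\le1\le M$ and $x_0=0$. Fix also $\rho\in[2,\infty]$. If $\sigma<\kappa$, we take $\rho$ large enough that theorem 2.1, with $s=\mu$, the Tikhonov filter and $\alpha_n=p^{-n}$, applies whenever $\|x^\dagger\|\le1$. Let $\mathcal P_\eta$ be the class of pairs $(F,x^\dagger)$ that satisfy (1.2), (2.4) and $\|x^\dagger\|_\mu\le1$.

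An *algorithm* knows $L$, all these constants, $\varepsilon$ and $y_\delta$. It chooses points $x$ one after another, by measurable rules defined for all possible previous answers. At each point it receives $F(x)$ and the whole operator $F'(x)$. This counts as one *evaluation*, and all other computation is free.

Let $N(\varepsilon)$ be the least $N$ for which some deterministic algorithm has a solution of (2.7) among its first $N$ points, for every pair in $\mathcal P_\eta$ and all admissible data. Our main result is the following.

**Theorem 2.2.** *In this setting let $0<\eta<1$, $0\le\sigma<1$ and $D=\varepsilon^{-d/(a+\mu)}$. For all sufficiently small $\varepsilon$,*

$$\begin{aligned}
c\log(1/\varepsilon)&\le N(\varepsilon)\le C\log(1/\varepsilon)&&\text{if }\sigma<1-2\eta^2,\\
cD&\le N(\varepsilon)\le CD^8&&\text{if }\sigma=1-2\eta^2,\\
e^{cD}&\le N(\varepsilon)\le e^{CD}&&\text{if }\sigma>1-2\eta^2.
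\end{aligned}$$

*In the last case, every randomized algorithm with at most $e^{cD}$ evaluations has success probability at most $2e^{-cD}$ on some instance.*

The exponential cost also occurs for an operator that does not depend on the noise level.

**Theorem 2.3.** *In the same setting let $\sigma>1-2\eta^2$. There is a sequence $\varepsilon_k\to0$ such that, for every possibly randomized algorithm, there are one pair $(F,x^\dagger)\in\mathcal P_\eta$ with $F\in C^1(X,Y)$ and data $y_k$ with $\|y_k-y\|\le\sigma\varepsilon_k$ for which the following hold.*

*(a) Almost surely, for all large $k$, the algorithm needs more than*

$$\exp\big(c(\varepsilon_k|\log\varepsilon_k|)^{-d/(a+\mu)}\big)$$

*evaluations to solve (2.7) with data $y_k$ and tolerance $\varepsilon_k$.*

*(b) For every $k$, no iterate of (2.8) or (2.9) started at $x_0=0$ solves this task, whatever the filters and parameters.*

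The threshold is not peculiar to the discrepancy principle. Let $E_N$ be the infimum, over deterministic algorithms that return a point $x$ after $N$ evaluations with exact data, of the worst-case error $\|x-x^\dagger\|$ on $\mathcal P_\eta$.

**Corollary 2.1.** *In the same setting, for large $N$,*

$$\begin{aligned}
e^{-CN}&\le E_N\le e^{-cN}&&\text{if }0<\eta<1/\sqrt2,\\
cN^{-\mu/d}&\le E_N\le CN^{-\mu/(8d)}&&\text{if }\eta=1/\sqrt2,\\
c(\log N)^{-\mu/d}&\le E_N\le C(\log N)^{-\mu/d}&&\text{if }1/\sqrt2<\eta<1.
\end{aligned}$$

**Remark 2.1.** By theorem 2.3(b), the restriction on $\tau$ in [6] cannot be dropped for any fixed $\eta>0$. Termination on the whole class requires $\eta^2\le(\tau-1)/(2\tau)$. In particular, the choice $\tau=1$ of [6, example 3.2] can fail for every $\eta>0$. We do not claim that the unrelaxed method (2.8) works in the whole region $\sigma<\kappa$.

**Remark 2.2.** The operators in our lower bounds satisfy (1.2) on all of $X$, and $\|Ah\|=\|h\|_{-a}$. The bounds remain valid if an evaluation reveals the germ of $F$ at the chosen point, so higher derivatives do not help. The results concern the uniform condition (1.2). Under the stronger condition $\|I-R_x\|\le C\|x-x^\dagger\|$, a better initial guess reduces the relevant $\eta$.

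**Remark 2.3.** The exact polynomial degree for $\sigma=\kappa$ is left open.

### 2.3. Error estimates and upper bounds

The upper bounds for $\sigma\le\kappa$ rest on the following lemma. Its last term shows that where the angle between residual and linearized error degenerates, the residual measures the distance to the solution.

**Lemma 2.1.** *Let $0\le\sigma\le\kappa$ and $K=(1+\eta)/((1-\eta)(1-\sigma))$. There is $c_0=c_0(\eta,\sigma)\in(0,1)$ with the following property. If $x_0,x\in B_\rho(x^\dagger)$, $v=W(x-x^\dagger)$, $\Phi=\Phi(x)$ and $\|\Phi\|>\varepsilon$, then $K^{-1}\|v\|\le\|\Phi\|\le K\|v\|$ and*

$$\langle v,\Phi\rangle\ge c_0\big[(\kappa-\sigma)\|\Phi\|^2+(\|v\|-\beta\|\Phi\|)^2\big]. \tag{2.12}$$

**Proof.** Put $w=F(x)-y$ and $z=A(x-x^\dagger)$. Then

$$\|v-z\|\le\eta\|z\|,\qquad\|w-z\|\le\eta\|z\|,\qquad\|\Phi-w\|\le\sigma\|\Phi\|.$$

Hence these four vectors are nonzero, and the ratio of any two of $\|v\|,\|w\|,\|\Phi\|$ is at most $K$. Ptolemy's inequality

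$$\|v-w\|\|z\|\le\|v-z\|\|w\|+\|w-z\|\|v\|$$

gives $\|v-w\|\le\eta(\|v\|+\|w\|)$. Squaring this inequality and the bound for $\Phi-w$, we obtain

$$\cos\angle(v,w)\ge\kappa+\gamma_1,\qquad\cos\angle(w,\Phi)\ge\beta+\gamma_2,$$

where

$$\gamma_1=\frac{b^2(\|v\|-\|w\|)^2}{2\|v\|\|w\|},\qquad
\gamma_2=\frac{(\|w\|-\beta\|\Phi\|)^2+(\kappa^2-\sigma^2)\|\Phi\|^2}{2\|w\|\|\Phi\|}.$$

The sines of the two angles are therefore at most $\beta$ and $\kappa$, respectively. Splitting $v$ and $\Phi$ along $w$ and $w^\perp$ gives

$$\cos\angle(v,\Phi)\ge(\kappa+\gamma_1)(\beta+\gamma_2)-\beta\kappa\ge\beta\gamma_1+\kappa\gamma_2.$$

Thus

$$2K\langle v,\Phi\rangle\ge\beta b^2(\|v\|-\|w\|)^2+\kappa(\|w\|-\beta\|\Phi\|)^2+\kappa^2(\kappa-\sigma)\|\Phi\|^2.$$

This implies (2.12) if $\kappa>0$. If $\kappa=0$, then $\sigma=0$, $\beta=1$ and $w=\Phi$, so (2.12) follows again. □

**Proof of theorem 2.1.** Set $\omega=c_0(\kappa-\sigma)$ and $q=(1-\omega^2/K^2)^{1/2}$. Write $e_n=x_n-x^\dagger$ and $v_n=We_n$. As long as $x_n\in B_\rho(x^\dagger)$ and $\|\Phi(x_n)\|>\varepsilon$, lemma 2.1 gives

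$$\|v_n-\omega\Phi(x_n)\|^2\le\|v_n\|^2-\omega^2\|\Phi(x_n)\|^2\le q^2\|v_n\|^2. \tag{2.13}$$

With $S_\alpha=L^{-s/2}g_\alpha(B^*B)B^*$, the iteration reads

$$e_{n+1}=(I-S_{\alpha_n}W)e_0+S_{\alpha_n}(v_n-\omega\Phi(x_n)). \tag{2.14}$$

By (2.4) and (2.5), the equivalence (2.2) applies to $W$. Condition (2.10) gives $\|WS_\alpha\|\le1$, as well as $\lambda^tg_\alpha(\lambda)\le C\alpha^{t-1}$ and $\lambda^tr_\alpha(\lambda)\le C\alpha^t$ for $0\le t\le1$. Hence, for $\nu\in\{0,\mu\}$ and $-a\le r\le\nu$,

$$\|S_\alpha w\|_\nu\le C\alpha^{-\theta(\nu)}\|w\|,\qquad
\|(I-S_\alpha W)h\|_r\le C\alpha^{\theta(\nu)-\theta(r)}\|h\|_\nu. \tag{2.15}$$

The second estimate follows for $h\in X_{a+2s}$ from $L^{s/2}(I-S_\alpha W)h=r_\alpha(B^*B)L^{s/2}h$, and for $h\in X_\nu$ by density.

Put $t_n=\alpha_n^{-\theta(\nu)}\|v_n\|$. Since $\theta(\nu)\le1$, (2.13)–(2.15) yield

$$t_{n+1}\le C\|e_0\|_\nu+pq\,t_n,\qquad\|e_{n+1}\|_\nu\le C(\|e_0\|_\nu+t_n).$$

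We have $t_0\le C\|e_0\|_\nu$ and $pq<1$. Induction therefore gives $t_n+\|e_n\|_\nu\le C\|e_0\|_\nu$ up to and including the stopping index. In this induction, the case $\nu=0$ keeps the iterates in $B_\rho(x^\dagger)$.

Before stopping,

$$\varepsilon<K\|v_n\|\le C\alpha_n^{\theta(\mu)}\|e_0\|_\mu.$$

As $\theta(\mu)>0$, this proves termination and the bound on $n_*$. Finally, (2.6) gives $\|e_{n_*}\|_{-a}\le C\varepsilon$, and (2.1) gives (2.11). □

**Proof of the upper bounds in theorem 2.2.** For $\sigma<\kappa$ we use theorem 2.1. For $\sigma>\kappa$ we evaluate $F$ on the net of section 2.1 with $t=(1-\sigma)\varepsilon/(2M)$. By (2.6), one of its points solves (2.7).

Let $\sigma=\kappa$. We combine a relaxed iteration, which estimates the distance to the solution, with a coordinate search. The first evaluation provides $W=F'(0)$, which is injective. The set

$$\mathcal C=\{Wx:\|x\|_\mu\le1\}$$

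is compact and convex and contains $z^\dagger=Wx^\dagger$. Let $\Pi$ be the metric projection onto $\mathcal C$. For $z\in\mathcal C$ put $\widehat\Phi(z)=\Phi(W^{-1}z)$, which is defined because $\rho\ge2$. We stop as soon as a residual is at most $\varepsilon$. Until then, lemma 2.1 applies at every evaluated point.

*Estimating the distance.* For an integer $k\ge1$ and $z_0\in\mathcal C$, a *run* consists of the steps

$$z_{i+1}=\Pi\big(z_i-k^{-3}\widehat\Phi(z_i)\big),\qquad0\le i<k^5.$$

With $\Delta_i=\|z_i-z^\dagger\|$, lemma 2.1 gives

$$\Delta_{i+1}^2\le(1+K^2k^{-6})\Delta_i^2-2c_0k^{-3}\big(\Delta_i-\beta\|\widehat\Phi(z_i)\|\big)^2.$$

It follows that $\Delta_i\le(1+C/k)\Delta_0$ and, by summation,

$$k^{-5}\sum_{i<k^5}\big(\Delta_i-\beta\|\widehat\Phi(z_i)\|\big)^2\le Ck^{-2}\Delta_0^2.$$

Let $\bar z$ and $\bar r$ be the averages of $z_i$ and of $\beta\|\widehat\Phi(z_i)\|$ over $i<k^5$. Convexity and the Cauchy–Schwarz inequality yield

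$$\|\bar z-z^\dagger\|\le\bar r+C_1\Delta_0/k,\qquad\bar r\le\Delta_0+C_1\Delta_0/k. \tag{2.16}$$

*Reducing the distance.* Choose $n\le CD$ with $4M\ell_{n+1}^{-a-\mu}\le\varepsilon/(4K)$. Every element of $\mathcal C-\mathcal C$ is then within $\varepsilon/(4K)$ of $H=W\operatorname{span}\{\phi_1,\dots,\phi_n\}$. Let $w_1,\dots,w_n$ be an orthonormal basis of $H$, and put $k=\lceil256C_1n\rceil$.

Suppose we know $z\in\mathcal C$ and $R\ge\|z-z^\dagger\|$. Initially we take $z=0$ and $R=2M$. Unless the evaluation at $z$ succeeds, lemma 2.1 gives $R>\varepsilon/K$. Put $t=R/(4\sqrt n)$ and perform runs from the $2n+1$ points $z$ and $\Pi(z\pm tw_j)$.

All these starting points are within $2R$ of $z^\dagger$, and one is within $(1-1/(32n))R$. This is clear if $\|z-z^\dagger\|\le R/2$. Otherwise the projection of $z^\dagger-z$ onto $H$ has norm at least $R/4$. Then $\langle z^\dagger-z,\pm w_j\rangle\ge t$ for some $j$ and some sign, so that $\|z\pm tw_j-z^\dagger\|^2\le R^2-t^2$, as required.

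By (2.16), the run with the smallest $\bar r$ satisfies

$$\|\bar z-z^\dagger\|\le\Big(1-\frac1{32n}+\frac{4C_1}k\Big)R\le\Big(1-\frac1{64n}\Big)R.$$

We replace $z$ by $\bar z$ and $R$ by the last bound, and repeat. Since $R>\varepsilon/K$ until we succeed, there are at most $Cn\log(1/\varepsilon)$ rounds. Each uses $(2n+1)k^5$ evaluations. The total is at most $Cn^7\log(1/\varepsilon)\le CD^8$. □

## 3. Examples and lower bounds

The examples are built from finite-dimensional maps, in which a solution is placed without altering the map near a prescribed set.

**Lemma 3.1.** *Let $J:V\to U$ be a linear isometry between finite-dimensional Euclidean spaces, not necessarily onto. Let $Z\subset V$, $z^\dagger\in V$, $\xi\in U$ and $r>0$. Suppose that $G_0$ is affine on each ball $B_r(z)$, $z\in Z$, that $G_0-J$ is $\eta$-Lipschitz on their union, and that*

$$\inf_{z\in Z}\big\{\eta\|z-z^\dagger\|-\|G_0(z)-\xi-J(z-z^\dagger)\|\big\}>0. \tag{3.1}$$

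*Then there is $G\in C^\infty(V,U)$ with $\|G'-J\|\le\eta$ everywhere, $G(z^\dagger)=\xi$, $G'(z^\dagger)=J$ and $G=G_0$ in a neighbourhood of $Z$.*

**Proof.** Decrease $r$ until $4r$ is less than the infimum. Define $\Psi=G_0-J$ on the given balls and $\Psi=\xi-Jz^\dagger$ on $B_r(z^\dagger)$, which is disjoint from them. For $z\in Z$, $z'\in B_r(z)$ and $z''\in B_r(z^\dagger)$,

$$\|\Psi(z')-\Psi(z'')\|\le\eta r+\eta\|z-z^\dagger\|-4r\le\eta\|z'-z''\|.$$

Thus $\Psi$ is $\eta$-Lipschitz. By Kirszbraun's theorem [12] it extends to $V$ with the same constant. Convolution with an even mollifier supported in $B_{r/2}(0)$ preserves this constant and leaves the affine pieces unchanged on the balls of radius $r/2$. Adding $J$ gives $G$. □

We next turn such a map into an inverse problem. Identify $X$ with a closed subspace of $Y$ whose orthogonal complement contains an orthonormal sequence $f=f_0,f_1,\dots$. Put $T=L^{-a/2}$,

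$$V=\operatorname{span}\{\phi_{n+1},\dots,\phi_{2n}\},\qquad U=V\oplus\mathbb Rf,$$

and let $P$ be the orthogonal projection onto $V$. For $G$ as in lemma 3.1 and $\lambda>0$, define

$$F(x)=\lambda G(TPx/\lambda)+T(I-P)x,\qquad x^\dagger=\lambda T^{-1}z^\dagger,\qquad y_\delta=0. \tag{3.2}$$

Then $A=JTP+T(I-P)$. Hence $\|Ah\|=\|h\|_{-a}$, and (2.5) holds on $X$. With $z=TPx/\lambda$, we have

$$\|x^\dagger\|_\mu\le\lambda\ell_{2n}^{a+\mu}\|z^\dagger\|,\qquad
\|y_\delta-y\|=\lambda\|\xi\|,\qquad
\|\Phi(x)\|\ge\lambda\|G(z)\|. \tag{3.3}$$

An evaluation at $x$ is determined by the germ of $G$ at $z$, so we speak of a query at $z$.

For a unit vector $u\in V$, define the isometry $J_u:V\to U$ by $J_uu=bu+\eta f$ and $J_u=I$ on $V\cap u^\perp$. If $z=tu+z_\perp$ with $z_\perp\perp u$, then

$$(bI-J_u)z=-\eta tf-(1-b)z_\perp,\qquad \beta J_uu-bf=b(\beta u-\kappa f). \tag{3.4}$$

We note that $\beta u-\kappa f$ is a unit vector, that $1-b<\eta$, and that $b(1-\kappa)=\eta\beta$.

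**Example 3.1 (exponential cost).** Let $\sigma>\kappa$, and choose $\chi>1$ with $\sigma':=\sigma/\chi>\kappa$. Set

$$G_0(z)=b(z-f),\qquad J=J_u,\qquad z^\dagger=\beta u,\qquad\xi=\sigma'b(\beta u-\kappa f).$$

The map $G_0$ does not depend on $u$, and $\|G_0\|\ge b$ on $V$. By (3.4), $G_0-J$ is $\eta$-Lipschitz, and

$$E(z):=G_0(z)-\xi-J(z-z^\dagger)=-\eta tf-(1-b)z_\perp+b(1-\sigma')(\beta u-\kappa f).$$

Expanding the squares gives

$$\eta^2\|z-z^\dagger\|^2-\|E(z)\|^2=b_0-b_1t+b_2\|z_\perp\|^2, \tag{3.5}$$

where

$$b_0=b^2\big[(1-\kappa)^2-(1-\sigma')^2\big],\qquad b_1=\beta(1-\sigma'\kappa),\qquad b_2=2b(1-b).$$

Here $b_0>0$ precisely because $\sigma'>\kappa$. Moreover, $b_0\le1$, $0<b_1<2$ and $0<b_2\le1/2$. Put

$$\gamma=\tfrac12\sqrt{b_0b_2},\qquad Z_u=\{z\in V:|\langle z,u\rangle|\le\gamma\|z\|\}.$$

On $Z_u$ we have $b_1|t|\le(b_0+b_2\|z\|^2)/2$ and $\|z_\perp\|^2\ge\frac34\|z\|^2$. Hence (3.5) is at least $b_0/2+b_2\|z\|^2/4$ there. Dividing by

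$$\eta\|z-z^\dagger\|+\|E(z)\|\le2(1+\|z\|)$$

proves (3.1) for $Z=Z_u$. Let $G_u$ be the map given by lemma 3.1.

Now let $u=n^{-1/2}\sum_{j=n+1}^{2n}\pm\phi_j$ with independent fair signs. For each fixed $z$, Hoeffding's inequality gives

$$\Pr(z\notin Z_u)\le2e^{-n\gamma^2/2}. \tag{3.6}$$

Take $\lambda=\chi\varepsilon/b$, and let $n$ be the largest integer with $\lambda\ell_{2n}^{a+\mu}\le1$. Then $n\asymp D$. By (3.3), every $u$ gives a pair in $\mathcal P_\eta$ with noise level $\sigma\varepsilon$.

Run any algorithm for at most $e^{n\gamma^2/4}$ steps with answers taken from $G_0$. Its queries are independent of $u$. By (3.6), they all lie in $Z_u$ with probability at least $1-2e^{-n\gamma^2/4}$. In that event, induction shows that the algorithm makes the same queries against $G_u$. All its residuals are then at least $\lambda b>\varepsilon$. Averaging over $u$ proves the lower bounds of theorem 2.2 for $\sigma>\kappa$, including the randomized one.

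**Example 3.2 (proof of theorem 2.3).** Use example 3.1 on all the blocks $n=2^k$, $k\ge0$, with $f_k$ in place of $f$ and with independent vectors $u_k$. Denote the resulting objects by $V_k$, $U_k$, $P_k$, $G_{u_k}$ and $\xi_k$. Put

$$\lambda_k=\frac{\ell_{2^{k+1}}^{-a-\mu}}{k+2},\qquad\varepsilon_k=\frac{\lambda_kb}{\chi},\qquad x^\dagger=\sum_k\lambda_k\beta T^{-1}u_k,$$

$$F(x)=\langle x,\phi_1\rangle T\phi_1+\sum_k\lambda_k\big(G_{u_k}(TP_kx/\lambda_k)+bf_k\big).$$

Each summand vanishes at zero, and its derivative has norm at most $2\ell_{2^k}^{-a}$. These bounds are summable, so $F\in C^1(X,Y)$. Since the spaces $U_k$ are mutually orthogonal and orthogonal to $\phi_1$, we again have (2.5) and $\|Ah\|=\|h\|_{-a}$. Also $\|x^\dagger\|_\mu^2\le\sum_k(k+2)^{-2}<1$.

The data $y_k=y-\lambda_k\xi_k$ have noise level $\sigma\varepsilon_k$. Their $U_k$-component is $\lambda_kbf_k$, so they do not depend on $u_k$. Condition on the other $u_j$ and on the random choices of the algorithm. The argument of example 3.1 shows that the probability of success within $e^{2^k\gamma^2/4}$ evaluations is at most $2e^{-2^k\gamma^2/4}$.

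By the Borel–Cantelli lemma and Fubini's theorem, there is a sequence $(u_k)$ for which, almost surely, such a success occurs for only finitely many $k$. Since $2^k\asymp(\varepsilon_k|\log\varepsilon_k|)^{-d/(a+\mu)}$, this proves (a).

For (b), observe that the operators in (2.8) and (2.9) respect the blocks. Suppose that $P_kx_n=0$. Then $F'(x_n)=W=bT$ on $V_k$, while the $U_k$-component of the residual is $-\lambda_kbf_k$. The adjoints annihilate this component, so $P_kx_{n+1}=0$. Every iterate therefore has residual at least $\lambda_kb>\varepsilon_k$. □

For the remaining lower bounds we need a version of the classical bisection argument.

**Lemma 3.2.** *Let $0<\eta'\le1/2$. Suppose that real numbers $\zeta_1,\dots,\zeta_N$ are presented one at a time. One can answer each by a number $h_i$, before seeing the next, so that $h_i=\psi(\zeta_i)$ for an $\eta'$-Lipschitz function $\psi:\mathbb R\to\mathbb R$ whose fixed point $\zeta^*$ satisfies $|\zeta^*|\le1$ and $|\zeta_i-\zeta^*|\ge(\eta'/4)^N$ for all $i$.*

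**Proof.** Put $r_i=(\eta'/4)^i$. We maintain an $\eta'$-Lipschitz function $\psi_i$ that equals a constant $a_i$ on an interval $I_i=(a_i-r_i,a_i+r_i)$ containing none of $\zeta_1,\dots,\zeta_i$. Start with $\psi_0=0$ and $a_0=0$. Given $\zeta_{i+1}$, set

$$\psi_{i+1}(\zeta)=\psi_i(\zeta)\pm\eta'\min\{r_i/2,(r_i-|\zeta-a_i|)_+\},\qquad a_{i+1}=a_i\pm\eta'r_i/2,$$

with the plus sign exactly when $\zeta_{i+1}\le a_i$. Answer $h_{i+1}=\psi_{i+1}(\zeta_{i+1})$.

The change is confined to $I_i$, where $\psi_i$ was constant. It therefore preserves the Lipschitz constant and the earlier answers. The interval $I_{i+1}$ lies in the middle half of $I_i$, where $\psi_{i+1}=a_{i+1}$, and it excludes $\zeta_{i+1}$. Finally take $\psi=\psi_N$ and $\zeta^*=a_N$. □

**Example 3.3 (polynomial cost).** Let $\sigma=\kappa$ and $\lambda=\varepsilon/b$. Let $n\asymp D$ be the largest integer with $2\lambda\ell_{2n}^{a+\mu}\le1$. Put $\phi=\phi_{2n}$, and choose $\eta'\in(0,1/2]$ with $1-b+2\eta'<\eta$.

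When a deterministic algorithm queries $z_i$, apply lemma 3.2 to $\zeta_i=\langle z_i,\phi\rangle$ and answer according to

$$G_0(z)=b(z-h_i\phi-f)\qquad\text{near }z_i.$$

After $N\le n-2$ queries, choose a unit vector $u\in V$ orthogonal to $\phi,z_1,\dots,z_N$. Set

$$J=J_u,\qquad z^\dagger=\zeta^*\phi+\beta u,\qquad\xi=\kappa b(\beta u-\kappa f).$$

The function that equals $h_i$ near $\zeta_i$ is $2\eta'$-Lipschitz on a union of sufficiently small intervals. By (3.4), for an increment $tu+z_\perp$ between points of correspondingly small balls about the $z_i$, the increment of $G_0-J$ has squared norm at most

$$\eta^2t^2+(1-b+2\eta')^2\|z_\perp\|^2.$$

Thus $G_0-J$ is $\eta$-Lipschitz on these balls. Next, with $z_i'=z_i-\zeta^*\phi\ne0$, (3.4) gives

$$G_0(z_i)-\xi-J(z_i-z^\dagger)=-\big[(1-b)z_i'+b(h_i-\zeta^*)\phi\big]+\eta\beta(\beta u-\kappa f).$$

The bracket is orthogonal to $u$ and $f$. Its norm is less than $\eta\|z_i'\|$, because $|h_i-\zeta^*|\le\eta'\|z_i'\|$. Since $\|z_i-z^\dagger\|^2=\|z_i'\|^2+\beta^2$, condition (3.1) holds on the finite set of queries.

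Lemma 3.1 and (3.2) now give a pair in $\mathcal P_\eta$ with noise level $\sigma\varepsilon$ that is consistent with all the answers. As $\zeta^*$ is the only fixed point of $\psi$, we have $\zeta_i\ne h_i$. Every residual is therefore at least

$$\varepsilon\big(1+(\zeta_i-h_i)^2\big)^{1/2}>\varepsilon.$$

Hence $N(\varepsilon)\ge n-1\ge cD$.

**Example 3.4 (logarithmic cost).** Take $n=1$, identify $V$ with $\mathbb R$, and let $J$ be the inclusion. Put $\lambda=\ell_2^{-a-\mu}$ and $\eta'=\eta/2$. Answer a query at $\zeta_i$ according to $G_0(\zeta)=\zeta-h_i$, with $h_i$ from lemma 3.2.

Since $\eta'<\eta$ and $\zeta_i\ne\zeta^*$, lemma 3.1 applies with $z^\dagger=\zeta^*$ and $\xi=0$. The first $N$ residuals are at least

$$\lambda|\zeta_i-h_i|\ge\lambda(1-\eta')|\zeta_i-\zeta^*|\ge\tfrac12\lambda(\eta/8)^N.$$

Thus $N(\varepsilon)\ge c\log(1/\varepsilon)$, which completes the proof of theorem 2.2. □

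**Proof of corollary 2.1.** Take $\sigma=0$. The algorithms of section 2.3 return points with $\|x-x^\dagger\|_\mu\le C$ and residual at most $\varepsilon$. By (2.1) and (2.6), their error is at most $C\varepsilon^{\mu/(a+\mu)}=CD^{-\mu/d}$. Expressing $\varepsilon$ in terms of the number of evaluations gives the upper bounds.

For the lower bounds, regard the output $x$ as one further query in examples 3.1, 3.3 and 3.4. In each of them $\xi=0$, the map $G$ is $2$-Lipschitz, and $\lambda\|G(z)\|>\varepsilon$ within the stated number of queries. Hence

$$\|x-x^\dagger\|\ge\ell_{n+1}^a\lambda\|z-z^\dagger\|\ge\tfrac12\ell_{n+1}^a\varepsilon.$$

This is at least $cD^{-\mu/d}$ in examples 3.1 and 3.3, and at least $\varepsilon/2$ in example 3.4. Choosing $D=C\log N$, $D=CN$ and $\varepsilon=e^{-CN}$, respectively, gives the three lower bounds. □
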